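# The cost of remedying unreliable independence tests in local discovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rong and Liu proposed an assumption for local discovery under which a reported dependence is always correct, and a reported independence is correct unless it is incompatible with independence tests having fewer degrees of freedom. We study how many test decisions are needed to find a Markov boundary among $v$ variables under such assumptions. First, we consider errors that one inference step from lower-order statements refutes. For faithful Bayesian networks without latent variables, we give a polynomial-time algorithm that remedies all of them and finds the boundary with $O(v^6\log v)$ tests, whatever its size. Second, we replace faithfulness by intersection, composition and weak transitivity, allowing arbitrary finite alphabets. The same task then needs $2^{(1-o(1))v}$ tests, and this exponent is optimal. Finally, under the full assumption as formalized here, faithful binary networks need $\Omega(2^v)$ tests even if the boundary has at most two members.

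**Keywords:** Bayesian network; Markov boundary; unreliable test; information connection; query complexity

**Mathematics Subject Classification:** 62H22, 68Q17, 68T20

## 1. Introduction

A Bayesian network (BN) $(\mathbb G,\mathbb P)$ over a set $\boldsymbol V$ of $v$ variables is *faithful* if the conditional independence (CI) relations of $\mathbb P$ are exactly the d-separations of the directed acyclic graph (DAG) $\mathbb G$. A Markov boundary $MB_T$ of a target $T$ is a minimal set given which $T$ is independent of the remaining variables [2]. Under the intersection property it is unique, and $v-1$ correct CI tests find it: test each variable against $T$ given all the others [2, 3].

Tests with large conditioning sets, however, often miss dependencies. Rong and Liu [1] therefore replaced the assumption $\mathscr A_1$ that all tests are reliable by a weaker assumption $\mathscr A_2$. Their algorithm `ICPC` hides one candidate at a time, a device called *information connection*, and a *remedying procedure* restores wrongly deleted variables. Their Theorem 5 justifies each restoration. It does not say whether all errors can be found, or at what cost. This paper studies that question.

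Correcting tests by the properties of CI goes back at least to Bromberg and Margaritis [4]. The closest methods are those of Kim, Hwang and Lee [5] and Kim and Lee [6], which deduce the outcome of a test from tests of lower order. We borrow this idea. An exhaustive recursion of this kind can visit exponentially many statements, and we know of no earlier polynomial bound for complete correction.

Faller and Janzing [7] argue that graphical assumptions are more useful for correcting errors than the general laws of CI. Our first two theorems give an exponential separation in that spirit. Harviainen, Parviainen and Sharma [8] allow a bounded number of arbitrary errors, and show that one error can destroy identifiability or force all tests to be performed. We restrict where errors occur, but not their number. Lower bounds for error-free tests appear in [9, 10].

Section 2 poses three problems, and Section 3 fixes the assumptions. Section 4 gives the algorithm, Section 5 gives the exponential lower bounds, and Section 6 concludes. The theorems are proved in Appendix A.

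## 2. Motivation

Put $\boldsymbol U=\boldsymbol V\setminus\{T\}$, and write $\boldsymbol Z+W$ and $\boldsymbol Z-W$ for adding and removing one variable. The subscript $\mathcal D$ marks the decision of a test. The shortest case of [1, Theorem 5] is the pattern

$$
T\perp\!\!\!\perp_{\mathcal D}X\mid \boldsymbol Z,\qquad T\perp\!\!\!\perp_{\mathcal D}Y\mid \boldsymbol Z-Y,\qquad T\not\perp\!\!\!\perp_{\mathcal D}X\mid \boldsymbol Z-Y. \tag{2.1}
$$

If the last two decisions are correct, contraction shows that the first is wrong. The general case deletes several redundant variables in turn. Hiding a few members of a candidate boundary need not expose such errors.

**Example 1.** Let $\mathbb G_0$ consist of $T\to Y_i\leftarrow S_i$, and let $\mathbb G_1$ consist of $T\leftarrow S_i\to Y_i$, for $i=1,\dots,k$. The boundaries are $\boldsymbol U$ and $\{S_1,\dots,S_k\}$, respectively. Let all tests be correct except the following.

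- In $\mathbb G_0$, the tests report $T\perp\!\!\!\perp_{\mathcal D}Y_i\mid\boldsymbol Z$ whenever $S_i\in\boldsymbol Z$. Deleting $S_i$ exposes the error.
- In $\mathbb G_1$, they report $T\perp\!\!\!\perp_{\mathcal D}S_i\mid\boldsymbol Z$ whenever $Y_i\notin\boldsymbol Z$ and $\boldsymbol Z$ contains a pair $\{Y_j,S_j\}$. Deleting $Y_j$ from every such pair exposes the error.

Every $\boldsymbol Z\subseteq\boldsymbol U$ with $|\boldsymbol Z|>k$ contains a pair, and the two networks give identical decisions about $T$ given any such set. To check the candidate $\boldsymbol U$ by tests on $T$, one must hide about half of it at once.

This leads to three problems.

- $\mathscr P_1$: Can all errors of this kind be remedied with polynomially many tests?
- $\mathscr P_2$: Do the CI properties used in [1] suffice for this, or is the graph needed?
- $\mathscr P_3$: Can efficient remedying cover everything that $\mathscr A_2$ permits?

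## 3. Assumptions about CI tests

### 3.1. Statements and records

Each variable $X$ has a finite number $r_X\ge2$ of states. A *statement* $t=(X,Y\mid\boldsymbol Z)$, symmetric in $X$ and $Y$, is *true* if $X\perp\!\!\!\perp Y\mid\boldsymbol Z$. It has *order* $|\boldsymbol Z|$ and $(r_X-1)(r_Y-1)\prod_{W\in\boldsymbol Z}r_W$ degrees of freedom.

A *record* marks every statement as *accepted* (reported independent) or *rejected*. An *instance* is a distribution together with a record. An algorithm reads entries of the record adaptively, and each reading is one *test*. Our lower bounds concern the worst-case number of tests of randomized algorithms that return $MB_T$ with probability at least $2/3$ on every permitted instance.

For each $W\in\boldsymbol Z$, the statement $t$ has three *predecessors*:

$$
(X,W\mid\boldsymbol Z-W),\qquad (Y,W\mid\boldsymbol Z-W),\qquad (X,Y\mid\boldsymbol Z-W).
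$$

The first two are its *side* predecessors at $W$, and the third is its *main* predecessor at $W$. All have fewer degrees of freedom than $t$.

Every distribution satisfies decomposition, weak union and contraction. Faithful BNs also satisfy intersection, composition and *weak transitivity* [2]. The last property says that if $t$ and its main predecessor at $W$ are true, then so is a side predecessor at $W$.

**Lemma 1.** *Assume composition and weak transitivity.*

(a) *If a side predecessor of $t$ at $W$ is true, then $t$ is equivalent to its main predecessor at $W$.*

(b) *If the main predecessor at $W$ is true, then $t$ is true exactly when at least one side predecessor at $W$ is true.*

*Proof.* If $X\perp\!\!\!\perp W\mid\boldsymbol Z-W$, both statements in (a) are equivalent to $X\perp\!\!\!\perp\{Y,W\}\mid\boldsymbol Z-W$. For $t$ use contraction and weak union, and for the main predecessor use composition and decomposition. Part (b) follows from (a) and weak transitivity. □

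### 3.2. Three assumptions

The wording of $\mathscr A_2$ in [1] is informal. As in the proof of Theorem 5 there, we judge incompatibility in the presence of the reported dependencies. We require the independence witnesses to be true, which only strengthens the lower bounds.

**Assumption 1 ($\mathscr A_2$ and $\mathscr A_2^{\rm low}$, for faithful BNs).** Under $\mathscr A_2$, every rejected statement is false. Moreover, for every false accepted statement $t$ there are

- a nonempty family $\mathcal I$ of true statements with fewer degrees of freedom than $t$, and
- a family $\mathcal J$ of rejected statements,

such that no DAG has all of $\mathcal I\cup\{t\}$ and none of $\mathcal J$ among its d-separations. The stronger assumption $\mathscr A_2^{\rm low}$ requires the members of $\mathcal J$ to have fewer degrees of freedom than $t$ as well.

**Assumption 2 ($\mathscr A_2^{\rm one}$).** Every rejected statement is false, and every false accepted statement has a true predecessor.

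Assumption 2 permits every error exposed by [1, Theorem 5] with correct witnesses, since such an error has a true side predecessor. It also permits the errors exposed by weak transitivity. For faithful BNs,

$$
\mathscr A_1\Rightarrow\mathscr A_2^{\rm one}\Rightarrow\mathscr A_2^{\rm low}\Rightarrow\mathscr A_2 .
$$

For the middle implication, Lemma 1 derives the falsity of an accepted statement from one true predecessor and one or two false ones. Repeat this until all the remaining false statements are rejected ones.

## 4. Complete remedying in faithful networks

### 4.1. The algorithm

The idea is to store verified independencies so that only polynomially many ever need to be learned.

Let $An(\boldsymbol S)$ consist of $\boldsymbol S$ and its ancestors. The *moral graph* $\mathbb M(\boldsymbol S)$ on $An(\boldsymbol S)$ joins two nodes if they are adjacent in $\mathbb G$ or have a common child in $An(\boldsymbol S)$. By [11], $(X,Y\mid\boldsymbol Z)$ is a d-separation exactly when $\boldsymbol Z$ separates $X$ from $Y$ in $\mathbb M(\boldsymbol Z+X+Y)$. Each moral edge comes from a single node and its parents, so

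$$
\mathbb M(\boldsymbol S)=\bigcup_{W\in\boldsymbol S}\mathbb M(\{W\}). \tag{4.1}
$$

The algorithm keeps an undirected graph $\mathbb H_W$ on $\boldsymbol V$ for each $W\in\boldsymbol V$. These graphs start complete and always satisfy

$$
\mathbb H_W\supseteq\mathbb M(\{W\}). \tag{4.2}
$$

Put $\mathbb H(\boldsymbol S)=\bigcup_{W\in\boldsymbol S}\mathbb H_W$. Call $(X,Y\mid\boldsymbol Z)$ *certified* if $\boldsymbol Z$ separates $X$ from $Y$ in $\mathbb H(\boldsymbol Z+X+Y)$. Certified statements are true.

The *reduction tree* of $t$ has root $t$. Each node is expanded by the first applicable rule below, with ties broken by a fixed order.

1. If a side predecessor at some $W$ is certified, the only child is the main predecessor at $W$.
2. If the main predecessor at some $W$ is certified, the children are the two side predecessors at $W$. We call $W$ the *pivot* of the node.
3. Otherwise the node is a leaf.

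By Lemma 1, $t$ is true exactly when some leaf is true. The routine `SCAN(t)` generates the tree depth-first and tests its leaves until one is accepted.

**Algorithm 1: `REMEDY`.** The graphs $\mathbb H_W$ are kept between calls.

```
REMEDY(t)
  while t is not certified:
      if SCAN(t) finds no accepted leaf: return "false"
      LEARN(t)
  return "true"

DECIDE(t)
  if SCAN(t) finds no accepted leaf: return "false"
  for each predecessor s of the accepted leaf found:
      if SCAN(s) finds an accepted leaf: return the statement s
  return "true"

LEARN(t), where t = (X,Y | Z)
  // If any DECIDE below returns a statement s, restart with t := s.
  DECIDE(t)
  take a path X = W_0, ..., W_k = Y in H(Z+X+Y) that avoids Z
  i := 0;  j := k
  while j > i+1:
      h := floor((i+j)/2)
      if DECIDE((X,W_h | Z)) = "true": j := h  else: i := h
  delete the edge W_i W_j from H_W for every W in Z+X+Y
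```

### 4.2. Theoretical basis of `REMEDY`

The following theorem answers $\mathscr P_1$. It is proved in Appendices A.1 and A.2.

**Theorem 1.** *Consider faithful BNs over $\boldsymbol V$ under $\mathscr A_2^{\rm one}$.*

(a) *`REMEDY` returns the correct truth values of any $N$ adaptively chosen statements. It uses at most $(v-1)N+O(v^6\log v)$ tests and time polynomial in $v$ and $N$. In particular, $O(v^6\log v)$ tests find $MB_T$.*

(b) *If every false accepted statement has a true side predecessor, $N+O(v^5\log v)$ tests suffice.*

(c) *Under $\mathscr A_2^{\rm one}$ alone, finding $MB_T$ needs at least $\frac13\lfloor (v-1)^2/4\rfloor$ tests.*

Thus any algorithm that relies only on test decisions and is correct under $\mathscr A_1$ becomes correct under $\mathscr A_2^{\rm one}$, with polynomial overhead. This covers the discovery of parents and children and of the extended Markov boundaries of [1]. No bound on degrees, boundary size or number of errors is needed.

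## 5. Limits of remedying

### 5.1. Replacing faithfulness by CI properties

Let $\mathcal C$ be the class of finite-valued distributions satisfying intersection, composition and weak transitivity. It has all five CI properties listed in [1, Appendix A.2]. Under $\mathscr A_1$, it still takes only $v-1$ tests to find $MB_T$ in $\mathcal C$. The next theorem, proved in Appendix A.3, answers $\mathscr P_2$.

**Theorem 2.** *For the class $\mathcal C$ under $\mathscr A_2^{\rm one}$, the $\binom v2 2^{v-2}$ possible tests determine $MB_T$. Every algorithm needs*

$$
2^{\,v-O(v\log\log v/\log v)}
$$

*tests. The lower bound holds even if every wrong decision is the first decision of a pattern (2.1) whose other two decisions are correct.*

In the hard instances, each error is exposed by two neighbouring tests. The difficulty is that the independence witness may itself appear to be exposed, and so on down a tree with exponentially many leaves. Changing the decision at any one leaf changes $MB_T$.

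### 5.2. Allowing longer refutations

The last theorem, proved in Appendix A.4, answers $\mathscr P_3$.

**Theorem 3.** *Consider faithful BNs on $v\ge4$ binary variables.*

(a) *Under $\mathscr A_2$, finding $MB_T$ needs at least $2^{v-3}/3$ tests, even if $|MB_T|\le2$ and $\mathbb G$ has at most three arcs.*

(b) *Under $\mathscr A_2^{\rm low}$, with $|MB_T|=m$ and $1\le m\le v-2$, it needs at least $\frac13\binom{v-1}{m}$ tests. For fixed $m$, $O(v^{m+1})$ tests suffice if computation is unrestricted.*

Hence no refinement of `ICPC` that relies on test decisions can be correct under either assumption while using $g(|MB_T|)\,v^{O(1)}$ tests, for any function $g$.

## 6. Conclusions and discussion

Table 1 collects the bounds. Remedying can be made complete at polynomial cost for one-step errors in faithful networks. Each relaxation studied here makes the worst-case cost exponential.

**Table 1.** Number of tests for finding $MB_T$.

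| Distributions | Assumption | Lower bound | Upper bound |
|---|---|---|---|
| Faithful | $\mathscr A_2^{\rm one}$ | $\Omega(v^2)$ | $O(v^6\log v)$ |
| $\mathcal C$ | $\mathscr A_2^{\rm one}$ | $2^{(1-o(1))v}$ | $2^{(1+o(1))v}$ |
| Faithful, binary, boundary of fixed size $m$ | $\mathscr A_2^{\rm low}$ | $\Omega(v^m)$ | $O(v^{m+1})$ |
| Faithful, binary, boundary of size at most 2 | $\mathscr A_2$ | $\Omega(2^v)$ | not studied |

Two remarks delimit these results.

- *The model.* The bounds count decisions, which are what $\mathscr A_2$ constrains. They are not sample-size bounds, and the lower bounds do not cover methods that extract more from $p$-values or raw data. Theorem 2 uses large alphabets.
- *The polynomial.* We do not claim that the exponent in Theorem 1 is optimal or practical. Its true value lies between 2 and 6.

## A. Proofs

### A.1. Proof of Theorem 1(a) and (b)

A *walk* in $\mathbb G$ may repeat nodes and may traverse arcs in either direction. It is *$\boldsymbol Z$-open* if every collider occurrence is in $\boldsymbol Z$ and every other interior occurrence is outside $\boldsymbol Z$. A statement $(X,Y\mid\boldsymbol Z)$ is false exactly when a $\boldsymbol Z$-open walk joins $X$ and $Y$ [12].

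**Lemma 2.** *The reduction tree of a false statement $(X,Y\mid\boldsymbol Z)$ has at most $|\boldsymbol Z|+1$ leaves.*

*Proof.* All nodes of the tree are false, by Lemma 1. We prove by induction on $|\boldsymbol Z|$ that the pivots are distinct members of $\boldsymbol Z$, and that each is a collider on some $\boldsymbol Z$-open walk from $X$ to $Y$. This suffices, since the leaves outnumber the pivots by one.

The claim is empty for a leaf. Otherwise, let the root be expanded at $W$, and put $\boldsymbol Z'=\boldsymbol Z-W$.

*Rule 1.* Say $(X,W\mid\boldsymbol Z')$ is true. Every $\boldsymbol Z'$-open walk from $X$ to $Y$ then avoids $W$, so it is $\boldsymbol Z$-open. The claim passes from the child to the root.

*Rule 2.* Here $(X,Y\mid\boldsymbol Z')$ is true. Take any $\boldsymbol Z'$-open walks $\pi$ from $X$ to $W$ and $\rho$ from $W$ to $Y$. They exist because both children are false. Their concatenation $\pi\rho$ is not $\boldsymbol Z'$-open, so its junction is a collider. Thus every $\boldsymbol Z'$-open walk from $X$ or $Y$ to $W$ ends with an arc pointing into $W$.

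Suppose $\pi$ visits $W$ twice. The first visit is a non-collider entered through an arrowhead, so $\pi$ leaves along an arc out of $W$. By acyclicity, it meets a collider before returning to $W$. Follow $\pi$ to the first such collider and retrace the same arcs back to $W$. This $\boldsymbol Z'$-open walk ends with an arc pointing out of $W$, a contradiction. The same argument applies to $\rho$.

Hence $\pi\rho$ visits $W$ only at the junction, and it is $\boldsymbol Z$-open with $W$ as a collider. By induction, $\pi$ or $\rho$ can be chosen to have any given pivot of its subtree as a collider.

Finally, suppose some $P\in\boldsymbol Z'$ is a pivot in both subtrees. Choose both $\pi$ and $\rho$ with $P$ as a collider. Following $\pi$ up to $P$ and $\rho$ from $P$ gives a $\boldsymbol Z'$-open walk from $X$ to $Y$, which is impossible. □

**Lemma 3.** *Let $(X,Y\mid\boldsymbol Z)$ be true, and put $\boldsymbol S=\boldsymbol Z+X+Y$. Suppose that $P=X$ or $(X,P\mid\boldsymbol Z)$ is false, and that $(X,Q\mid\boldsymbol Z)$ is true. Then $PQ$ is not an edge of $\mathbb M(\boldsymbol S)$.*

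*Proof.* Let $\boldsymbol K$ be the component of $X$ in $\mathbb M(\boldsymbol S)$ after deleting $\boldsymbol Z$. Then $Y\notin\boldsymbol K$. Any node of $An(\boldsymbol S)\setminus An(\boldsymbol Z+X)$ has a directed path to $Y$ that avoids $\boldsymbol Z$. Such a node is therefore neither in $\boldsymbol K$ nor adjacent to $\boldsymbol K$.

So $\boldsymbol K$ and all children of its members within $An(\boldsymbol S)$ lie in $An(\boldsymbol Z+X)$. Consequently, $\boldsymbol K$ is connected already in $\mathbb M(\boldsymbol Z+X)$. This makes $(X,W\mid\boldsymbol Z)$ false for every $W\in\boldsymbol K-X$, and hence $Q\notin\boldsymbol K$.

If $PQ$ were an edge, then $P\in An(\boldsymbol S)$, so $\mathbb M(\boldsymbol Z+X+P)\subseteq\mathbb M(\boldsymbol S)$. The hypothesis on $P$ would give $P\in\boldsymbol K$, and then $Q\in\boldsymbol K$, a contradiction. □

We now analyze the four routines, assuming (4.2). Call a statement *suspicious* if it is not certified and its reduction tree has an accepted leaf.

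**`SCAN`.** If no leaf is accepted, the statement is false, and Lemma 2 bounds the cost by $v-1$. Otherwise, the leaves tested before the accepted one lie in at most $v-2$ fully explored subtrees hanging off its branch. Each of these has a false root, so the cost is at most $v^2$.

**`DECIDE`.** The answer "false" is correct, as just noted. If the answer is "true", the accepted leaf has only false predecessors. It is true by $\mathscr A_2^{\rm one}$, and so is $t$.

A returned statement has smaller order than $t$. It is suspicious, since leaves have no certified predecessors. There are at most $3v$ scans, and at most two find an accepted leaf. The cost is therefore at most $5v^2$.

**`LEARN`.** Its argument is always suspicious, so the first call of `DECIDE` cannot answer "false". Each restart lowers the order, so there are at most $v-1$ rounds. Each round makes $O(\log v)$ calls of `DECIDE`, for a total of $O(v^3\log v)$ tests.

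The path exists because $t$ is not certified. In the last round $t$ is true. The binary search maintains that $(X,W_j\mid\boldsymbol Z)$ is true, and that $i=0$ or $(X,W_i\mid\boldsymbol Z)$ is false. By Lemma 3 and (4.1), the deletion preserves (4.2). The deleted edge lay in $\mathbb H(\boldsymbol Z+X+Y)$, so at least one graph $\mathbb H_W$ shrinks.

**`REMEDY`.** Both of its answers are correct. Over all requests, `LEARN` is called at most $v\binom v2$ times, not counting restarts. These calls and the scans that trigger them cost $O(v^6\log v)$ tests. Each request makes at most one further scan, of cost at most $v-1$.

Certification is a connectivity check, and `SCAN` generates at most $v$ nodes per tested leaf. The time is thus polynomial. Requesting the $v-1$ statements $(T,X\mid\boldsymbol U-X)$ yields $MB_T$. This proves (a).

For (b), omit Rule 2 and let `DECIDE` inspect only side predecessors. The correctness argument is unchanged. Every reduction tree is now a path, so `SCAN` costs one test, `DECIDE` costs $O(v)$, and `LEARN` costs $O(v^2\log v)$. □

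### A.2. Proof of Theorem 1(c)

All our lower bounds use the following standard argument.

**Lemma 4.** *Suppose the records of $N$ permitted instances differ from a record $R_0$ on pairwise disjoint sets of statements. At least $N/3$ tests are needed in either of these cases:*

(i) *$R_0$ belongs to a permitted instance whose boundary differs from that of each of the $N$ instances;*

(ii) *the $N$ boundaries are pairwise different and $N\ge3$.*

*Proof.* Take an algorithm that makes at most $n$ tests on permitted instances. Run it on $R_0$, stopping it if it attempts more. Let $p_j$ be the probability that it tests a statement on which record $j$ differs. Then $\sum_jp_j\le n$. Outside this event, its run coincides with the run on instance $j$ using the same random bits.

In case (i), this forces $p_j\ge2/3-1/3$. In case (ii), let $o_j$ be the probability that the run outputs boundary $j$. Then $p_j+o_j\ge2/3$ and $\sum_jo_j\le1$, so $n\ge2N/3-1\ge N/3$. □

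Every DAG has a faithful binary distribution [13]. Let $\mathbb G_0$ consist of $\lfloor (v-1)/2\rfloor$ arcs $T\to C_i$ and $\lceil (v-1)/2\rceil$ isolated nodes $S_j$. Let $R_0$ be its correct record. Instance $(i,j)$ adds the arc $S_j\to C_i$, which puts $S_j$ into $MB_T$. Its record differs from $R_0$ only by rejecting $(S_j,C_i\mid\emptyset)$.

Adding an arc creates no d-separations, so all rejected statements are false. A newly false statement has the form $(S_j,X\mid\boldsymbol Z)$ with $C_i\in\boldsymbol Z$ or $X=C_i$. In the first case, its main predecessor at $C_i$ is true. In the second case, either $\boldsymbol Z=\emptyset$ and it is rejected, or $(S_j,W\mid\boldsymbol Z-W)$ is true for any $W\in\boldsymbol Z$. Thus $\mathscr A_2^{\rm one}$ holds, and Lemma 4(i) applies. □

### A.3. Proof of Theorem 2

For the upper bound, process the statements by increasing order. If a statement has a true predecessor, Lemma 1 gives its value. Otherwise its recorded decision is correct.

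For the lower bound, consider the cube whose vertices are the sets $\boldsymbol A\subseteq\boldsymbol U$, viewed as sets of hidden variables. For $\boldsymbol C=\boldsymbol A+X$, identify the edge $(\boldsymbol A,\boldsymbol C)$ with the statement $(T,X\mid\boldsymbol U\setminus\boldsymbol C)$. A related description of CI through the lattice of subsets appears in [14].

**Lemma 5.** *For large $v$, the cube contains a tree $\mathcal T$ rooted at $\emptyset$, in which each child adds one variable to its parent, such that:*

(a) *every cube edge between two nodes of $\mathcal T$ is an edge of $\mathcal T$;*

(b) *every node of odd size has exactly one child, and $\boldsymbol U$ is not a node;*

(c) *there are $2^{v-O(v\log\log v/\log v)}$ leaves.*

*Proof.* Let $q$ be the largest odd integer with $4^q\le\sqrt v$, and put

$$
L=\binom{2q}{q},\qquad k=\left\lfloor\frac{v-\sqrt v}{2q+1}\right\rfloor .
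$$

Order $\boldsymbol U$ linearly. Choose disjoint blocks $\boldsymbol B_1,\dots,\boldsymbol B_k$ of size $2q$ and a further set $\boldsymbol F$ of size $L+k-1$. These fit in $\boldsymbol U$ because $L\le\sqrt v$.

Each word $\sigma\in\{1,\dots,L\}^k$ defines a path from $\emptyset$ in $k$ stages. Stage $j$ first adds the $\sigma_j$-th smallest unused member of $\boldsymbol F$. It then adds the members of the $\sigma_j$-th $q$-subset of $\boldsymbol B_j$, one at a time in increasing order. Let $\mathcal T$ be the union of these paths.

The size of a nonempty node determines its stage $j$, and also how many members it has in $\boldsymbol F$ and in each block. Its intersections with $\boldsymbol B_1,\dots,\boldsymbol B_{j-1}$ determine $\sigma_1,\dots,\sigma_{j-1}$. These identify the first $j-1$ members taken from $\boldsymbol F$, so its intersection with $\boldsymbol F$ determines $\sigma_j$.

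A node therefore determines its path up to the end of its stage. So $\mathcal T$ is a tree with $L^k$ leaves, and it branches or ends only at sizes divisible by the even number $q+1$. No node contains a whole block. This gives (b). Part (c) follows from $L\ge4^q/(2q+1)$ and $q=\Theta(\log v)$.

For (a), let $\boldsymbol A\subset\boldsymbol C$ be nodes whose sizes differ by one, and let $\boldsymbol A'=\boldsymbol C-X$ be the parent of $\boldsymbol C$. We may assume $\boldsymbol A\ne\emptyset$. Then $\boldsymbol A$ and $\boldsymbol A'$ lie in the same stage $j$. On each part not containing $X$, both have as many members as $\boldsymbol C$, so both agree with $\boldsymbol C$ there.

If $X\in\boldsymbol F$, stage $j$ is complete and they agree on $\boldsymbol B_1,\dots,\boldsymbol B_j$. If $X\in\boldsymbol B_j$, they agree on $\boldsymbol F,\boldsymbol B_1,\dots,\boldsymbol B_{j-1}$. In both cases they determine the same $\sigma_1,\dots,\sigma_j$, so $\boldsymbol A=\boldsymbol A'$. □

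The next lemma uses the secret-sharing construction of Ito, Saito and Nishizeki [15]. That secret sharing realizes arbitrary monotone information profiles is known [16]. We include the short argument for our case.

**Lemma 6.** *For every matching $\mathcal M$ of $\mathcal T$, some distribution in $\mathcal C$ has exactly the edges of $\mathcal M$ as its true statements. The alphabets can be chosen independently of $\mathcal M$.*

*Proof.* For $\boldsymbol Z\subseteq\boldsymbol U$, define

$$
f(\boldsymbol Z)=\begin{cases}2|\boldsymbol Z|+1,&\text{if }\boldsymbol U\setminus\boldsymbol Z\text{ is a node matched to its parent},\\ 2|\boldsymbol Z|-1,&\text{if }\boldsymbol U\setminus\boldsymbol Z\text{ is a node matched to a child},\\ 2|\boldsymbol Z|,&\text{otherwise}.\end{cases}
$$

Then $f(\emptyset)=0$ and $f(\boldsymbol Z)\le2|\boldsymbol Z|+1\le f(\boldsymbol Z+X)$. By Lemma 5(a), $f(\boldsymbol Z)=f(\boldsymbol Z+X)$ holds exactly when $(T,X\mid\boldsymbol Z)\in\mathcal M$.

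Let $T$ consist of independent fair bits $T_1,\dots,T_{2v}$. Each variable of $\boldsymbol U$ is the tuple of bits it receives below, with fresh randomness for each item.

- For each $i$ and each $\boldsymbol S\subseteq\boldsymbol U$ with $f(\boldsymbol S)\ge i$, the members of $\boldsymbol S$ receive one bit each. These bits are uniform subject to summing to $T_i$ modulo 2.
- The two members of each pair in $\boldsymbol U$ receive a common fair bit.
- Each variable is padded with private fair bits to a length depending only on $v$.

A proper part of one sharing is uniform and independent of $T$ and of all other sharings. Since $f$ is monotone, $\boldsymbol Z$ holds a complete sharing of $T_i$ exactly when $i\le f(\boldsymbol Z)$. Hence the mutual information $\mathrm I(T;\boldsymbol Z)$ is $f(\boldsymbol Z)$ bits. By the chain rule, $(T,X\mid\boldsymbol Z)$ is true exactly when it belongs to $\mathcal M$. The common bits make every statement with both endpoints in $\boldsymbol U$ false.

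It remains to check membership in $\mathcal C$. An independence between two disjoint nonempty sets, not both singletons, would give by decomposition two edges of $\mathcal M$ with a common node. So all nontrivial independencies are between single variables.

The premises of composition or intersection would likewise be two edges of $\mathcal M$ with a common node. The premises of weak transitivity would be opposite edges of a square in the cube. By Lemma 5(a), that square would be a cycle in $\mathcal T$. All three properties therefore hold vacuously. □

We now define the instances.

- The base matching $\mathcal M_0$ pairs every node of odd size with its child. It covers all nodes except the root. The record $R_0$ accepts exactly the edges of $\mathcal T$.
- For a leaf $\lambda$, obtain $\mathcal M_\lambda$ from $\mathcal M_0$ by exchanging matched and unmatched edges along the path from the root to $\lambda$. This matching covers all nodes except $\lambda$. The record $R_\lambda$ differs from $R_0$ only by rejecting the edge into $\lambda$.

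Take the distributions from Lemma 6. In every instance all matched edges are accepted, so all rejected statements are false.

A false accepted statement is an unmatched tree edge $(\boldsymbol A,\boldsymbol C)$, with $\boldsymbol C=\boldsymbol A+X$. The node $\boldsymbol C$ is not the root, and in instance $\lambda$ it is not $\lambda$. It is therefore matched, necessarily to a child $\boldsymbol C+Y$.

Put $\boldsymbol Z=\boldsymbol U\setminus\boldsymbol C$. The false statement is $(T,X\mid\boldsymbol Z)$, and its side predecessor $(T,Y\mid\boldsymbol Z-Y)$ is true and accepted. The statement $(T,X\mid\boldsymbol Z-Y)$ is the cube edge $(\boldsymbol A+Y,\boldsymbol C+Y)$. It is not a tree edge, because the parent of $\boldsymbol C+Y$ is $\boldsymbol C$, and so it is rejected. This is the pattern (2.1), and $\mathscr A_2^{\rm one}$ holds.

The cube edges at the root are the statements $(T,X\mid\boldsymbol U-X)$. None is true in the base instance, so $MB_T=\boldsymbol U$ there. One is true in each instance $\lambda$, so $MB_T\ne\boldsymbol U$ there. Lemmas 4(i) and 5(c) finish the proof. □

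### A.4. Proof of Theorem 3

**(a)** Let $\mathbb G_0$ consist of $T\leftarrow Y\to X$ and a set $\boldsymbol W$ of $v-3$ isolated nodes. Let $\mathbb G_1$ have the additional arc $T\to X$. The boundaries are $\{Y\}$ and $\{X,Y\}$. The graphs disagree exactly on the statements

$$
t_{\boldsymbol S}=(T,X\mid\boldsymbol S+Y),\qquad \boldsymbol S\subseteq\boldsymbol W .
$$

Let $R_0$ be the correct record of $\mathbb G_0$. For each $\boldsymbol S$, pair $\mathbb G_1$ with the record obtained from $R_0$ by rejecting $t_{\boldsymbol S}$. Its false accepted statements are the $t_{\boldsymbol S'}$ with $\boldsymbol S'\ne\boldsymbol S$. Each has at least two degrees of freedom.

Let $\mathcal I$ consist of the marginal independencies between members of $\boldsymbol W$ and members of $\{T,X,Y\}$. Each has one degree of freedom. In any DAG satisfying $\mathcal I$, composition gives $\boldsymbol W\perp\!\!\!\perp\{T,X,Y\}$. Weak union and decomposition then give $(T,W\mid\boldsymbol S'+Y)$ for all $\boldsymbol S'\subseteq\boldsymbol W$ and $W\in\boldsymbol W\setminus\boldsymbol S'$.

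By Lemma 1(a), all the $t_{\boldsymbol S'}$ are equivalent in such a DAG. Thus $\mathcal I$ and $\mathcal J=\{t_{\boldsymbol S}\}$ witness $\mathscr A_2$. Apply Lemma 4(i) with $N=2^{v-3}$.

**(b)** We hide a separator, as in [9, 10]. For each $m$-set $\boldsymbol M\subseteq\boldsymbol U$, let $\mathbb G_{\boldsymbol M}$ consist of a complete DAG on $\boldsymbol M$ and all arcs from $\boldsymbol M$ to $\boldsymbol V\setminus\boldsymbol M$. Then $MB_T=\boldsymbol M$. The true statements are the $(X,X'\mid\boldsymbol Z)$ with $\boldsymbol Z\supseteq\boldsymbol M$.

Let $R_0$ accept exactly the statements of order greater than $m$. Let $R_{\boldsymbol M}$ also accept those with conditioning set $\boldsymbol M$. It is correct up to order $m$ and rejects only false statements.

Binary statements of order $j$ have $2^j$ degrees of freedom. To verify $\mathscr A_2^{\rm low}$, it therefore suffices to show that a DAG $\mathbb G'$ agreeing with $\mathbb G_{\boldsymbol M}$ up to order $m$ has no d-separation that $\mathbb G_{\boldsymbol M}$ lacks.

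In $\mathbb G'$, nodes outside $\boldsymbol M$ are pairwise d-separated by $\boldsymbol M$. So they are pairwise nonadjacent, and no member of $\boldsymbol M$ has two of them as parents. Every node thus has at most $m$ parents.

Nonadjacent nodes are d-separated by the parents of one of them. Since all statements of order at most $m$ with an endpoint in $\boldsymbol M$ are false, each $Y\in\boldsymbol M$ is adjacent to every other node. For $X,X'\notin\boldsymbol M$, the node $Y$ is a non-collider on the path $X,Y,X'$. Every separator of $X$ and $X'$ therefore contains $\boldsymbol M$, as required. Lemma 4(ii) gives the lower bound.

For the upper bound, suppose the truth values of all statements of order below $j$ are known. By $\mathscr A_2^{\rm low}$, a statement of order $j$ is true exactly when it is accepted and is a d-separation of some DAG agreeing with those values.

For $j=0,1,\dots$, first evaluate the statements of order $j$ with endpoint $T$. If some $j$-set $\boldsymbol Z$ makes $(T,X\mid\boldsymbol Z)$ true for all $X\in\boldsymbol U\setminus\boldsymbol Z$, return it. Otherwise evaluate the remaining statements of order $j$ and continue.

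By composition and intersection, a set passes this check exactly when it contains $MB_T$. The search therefore returns $MB_T$ at $j=m$, after at most

$$
\binom v2\sum_{j<m}\binom{v-2}{j}+(v-1)\binom{v-2}{m}=O(v^{m+1})
$$

tests. □
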